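\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\se}{\rightsquigarrow}
\newcommand{\MDP}{\mathrm{MDP}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}

\title[Exact conditions for moderate deviations]
{Necessary and sufficient conditions for moderate deviations in the mildly stationary autoregressive model with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the two-stage least squares estimators in an AR(1) model with AR(1) errors, when both roots lie at distance of order $1/\kappa_n$ from the unit circle. Assuming only a moment of order greater than two, we find necessary and sufficient conditions for the Gaussian moderate deviation principle with speed $b_n^2$. For Gaussian noise the exact range is $b_n^2\kappa_n^3=o(n)$ if both roots tend to $1$, and it is the whole moderate range $b_n^2\kappa_n=o(n)$ if they tend to $1$ and $-1$. At and beyond the first threshold we obtain non-quadratic rate functions, and we show that a one-term correction of the estimator restores the quadratic one. The Durbin--Watson statistic is treated as an application.
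\end{abstract}

\maketitle

\section{Introduction}

\noindent Autoregressions whose roots approach the unit circle as the sample grows are a standard description of persistent economic series. When the errors are persistent as well, one is led to the model
\begin{equation}\label{model}
\left\{\begin{array}{l}
X_{k,n}=\theta_nX_{k-1,n}+\varepsilon_{k,n},\\
\varepsilon_{k,n}=\rho_n\varepsilon_{k-1,n}+V_k,
\end{array}\right.\qquad 1\le k\le n,
\end{equation}
where $X_{0,n}=\varepsilon_{0,n}=0$ and $V,V_1,V_2,\dots$ are i.i.d.\ and centered, with variance $\sigma^2\in(0,\infty)$. The parameters are estimated in two stages by
\begin{equation}\label{est}
\hat\theta_n=\frac{\sum_{k=1}^nX_{k,n}X_{k-1,n}}{\sum_{k=1}^nX_{k-1,n}^2},\qquad
\hat\rho_n=\frac{\sum_{k=1}^n\hat\varepsilon_{k,n}\hat\varepsilon_{k-1,n}}{\sum_{k=1}^n\hat\varepsilon_{k-1,n}^2}.
\end{equation}
Here $\hat\varepsilon_{k,n}=X_{k,n}-\hat\theta_nX_{k-1,n}$, $\hat\varepsilon_{0,n}=0$ and $0/0=0$.

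For fixed coefficients in $(-1,1)$, the asymptotic normality of these estimators is due to Bercu \& Pro\"ia \cite{BP}. Coefficients within $O(1/n)$ of unity were studied by Nabeya \& Perron \cite{NP}. We work in the intermediate, \emph{mildly stationary} regime of Phillips \& Magdalinos \cite{PM}, where $1-|\theta_n|$ and $1-|\rho_n|$ are of order $1/\kappa_n$, with $\kappa_n\to\infty$ and $\kappa_n=o(n)$.

Let $b_n\to\infty$. Random vectors $\xi_n$ satisfy the large deviation principle (LDP) with speed $b_n^2$ and good rate function $I$ if $I\ge0$ has compact level sets and, for all Borel sets $F$,
\[
-\inf_{F^\circ}I\le\liminf_{n\to\infty}\frac{\log P(\xi_n\in F)}{b_n^2}
\le\limsup_{n\to\infty}\frac{\log P(\xi_n\in F)}{b_n^2}\le-\inf_{\bar F}I;
\]
see Dembo \& Zeitouni \cite{DZ}. We say that $\xi_n$ satisfies $\MDP(\Gamma)$ if this holds with $I(x)=\sup_\lambda\{\lambda^\top x-\lambda^\top\Gamma\lambda/2\}$, which is $x^\top\Gamma^{-1}x/2$ for invertible $\Gamma$. For i.i.d.\ sums, the exact tail condition for such a moderate deviation principle is known from Ledoux \cite{L} and Eichelsbacher \& L\"owe \cite{EL}.

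Moderate deviations for \eqref{model} with fixed coefficients were obtained by Bitseki Penda {\it et al.} \cite{BDP}. Near the unit circle, the results known to us give sufficient conditions only, and they assume Gaussian integrability, that is, $Ee^{aV^2}<\infty$ for some $a>0$. Miao {\it et al.} \cite{MWY} treated the AR(1) model with independent errors when $b_n^2\kappa_n^4=o(n)$. Pro\"ia \cite{P} treated AR($p$) models with distinct limiting roots when $b_n^2\kappa_n^{3+\delta}=o(n)$ for some $\delta>0$. The closest work is that of Jiang, Yang \& Yu \cite{JYY}, who proved moderate deviation principles for \eqref{est} and identified the quadratic rate functions. Besides Gaussian integrability and a Chen--Ledoux condition on $V^4$, they require
\begin{equation}\label{old}
\begin{array}{llll}
b_n^2\kappa_n^5=o(n),& b_n^6\kappa_n^2=o(n),&\kappa_n^5\log^2n=o(nb_n^2)&\text{if }\theta_n,\rho_n\to1,\\[2pt]
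b_n^2\kappa_n^{11}=o(n),& b_n^6\kappa_n^6=o(n),&\kappa_n^7\log^2n=o(nb_n^2)&\text{if }\theta_n,-\rho_n\to1.
\end{array}
\end{equation}

Our main contribution is to replace all these hypotheses by conditions that are both necessary and sufficient, for every noise with a moment of order greater than two. When both roots tend to $1$, the last observation turns out to be a separate obstruction, and we compute the rate function that it produces. For sufficiency we cut the underlying martingale into blocks of length comparable with $\kappa_n$, and truncate whole blocks instead of single increments. For necessity we construct events whose cost is linear in the deviation they cause.

Section 2 states the results and Section 3 proves them. Two technical lemmas are established in Section 4.

\section{Main results}

\subsection{Assumptions}

Throughout, $\kappa_n\to\infty$, $\kappa_n=o(n)$, $b_n\to\infty$, and
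\begin{equation}\label{mom}
E|V|^q<\infty\quad\text{for some }q>2 .
\end{equation}
No monotonicity or other regularity of the sequences is assumed. As in \cite{JYY}, we fix $\gamma_1,\gamma_2<0$ and distinguish
\begin{align*}
&\text{(Case I)}&&\theta_n=1+\gamma_1/\kappa_n,\qquad\rho_n=1+\gamma_2/\kappa_n;\\
&\text{(Case II)}&&\theta_n=1+\gamma_1/\kappa_n,\qquad\rho_n=-1-\gamma_2/\kappa_n.
\end{align*}
Put
\[
t_n=b_n\sqrt{n\kappa_n},\qquad z_n=\sqrt{t_n/\kappa_n},\qquad
\psi_n(x)=b_n^2\min\Big\{1,\frac{|x|}{\sqrt{t_n}},\frac{\kappa_nx^2}{t_n}\Big\}.
\]
Our three conditions concern the scale, the tail of the noise, and the boundary term.
\begin{itemize}
\item[(H)] $b_n^2\kappa_n/n\to0$.
\item[(T)] For every $L>0$, $\ \limsup_{n}E\exp\{L\psi_n(V)\}<\infty$.
\item[(B)] $\min\{b_n^2\kappa_n^3/n,\ \kappa_n^5/(nb_n^2)\}\to0$ and, for every $L>0$,
\[
\frac{\kappa_n\wedge b_n^2}{b_n^2}\,\log E\exp\big\{Lb_n^2\min(1,|V|/z_n)\big\}\to0 .
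\]
\end{itemize}

\subsection{Moderate deviations}

Write $\beta=-(\gamma_1+\gamma_2)$, $\gamma=\gamma_1\gamma_2$ and
\[
\theta_n^*=\frac{\theta_n+\rho_n}{1+\theta_n\rho_n},\qquad\rho_n^*=\theta_n\rho_n\theta_n^*,\qquad
\Gamma=\diag\Big(\frac{\beta\gamma}2,\,2\beta\Big).
\]
In the first two theorems, the restriction on $b_n$ only says that the deviations under study tend to zero.

\begin{thm}\label{thI}
In (Case I), let $b_n=o(\sqrt{n\kappa_n})$. Then
\begin{equation}\label{pair}
\frac1{b_n}\Big(\sqrt{n\kappa_n^3}\,(\hat\theta_n-\theta_n^*),\ \sqrt{n\kappa_n}\,(\hat\rho_n-\rho_n^*)\Big)
\end{equation}
satisfies $\MDP(\Gamma)$ if and only if {\rm(H)}, {\rm(T)} and {\rm(B)} hold.
\end{thm}

\begin{thm}\label{thII}
In (Case II), let $b_n=o(\sqrt{n/\kappa_n})$, which is {\rm(H)}. Then $b_n^{-1}\sqrt{n/\kappa_n}\,(\hat\theta_n-\theta_n^*)$ satisfies $\MDP(8\gamma/\beta^3)$ if and only if {\rm(T)} holds. In that case $b_n^{-1}\sqrt{n/\kappa_n}\,(\hat\rho_n-\rho_n^*)$ satisfies the same principle, and
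\[
\frac1{b_n}\Big(\sqrt{n/\kappa_n}\,(\hat\theta_n-\theta_n^*),\ \sqrt{n\kappa_n}\,(\hat\rho_n-\theta_n\rho_n\hat\theta_n)\Big)
\]
satisfies $\MDP\big(\diag(8\gamma/\beta^3,\ 2(\gamma_1-\gamma_2)^2/\beta)\big)$.
\end{thm}

In (Case II) only the marginal principles were obtained in \cite{JYY}. The joint principle above is nondegenerate whenever $\gamma_1\ne\gamma_2$.

The next theorem describes (Case I) without condition (B). It involves Burg's version \cite{Burg} of the first-stage estimator,
\[
\tilde\theta_n=\frac{\sum_{k=1}^nX_{k,n}X_{k-1,n}}{\sum_{k=1}^nX_{k-1,n}^2+X_{n,n}^2/2}.
\]

\begin{thm}\label{thIII}
In (Case I), assume {\rm(H)} and {\rm(T)}.

\noindent{\rm(a)} The pair \eqref{pair}, with $\tilde\theta_n$ in the first coordinate and $\hat\rho_n$ unchanged, satisfies $\MDP(\Gamma)$.

\noindent{\rm(b)} Suppose that $V$ is Gaussian, or that $V$ is Gaussian integrable and $b_n^2=o(\kappa_n)$. Let $\tau_n:=b_n\sqrt{\kappa_n^3/n}\to\tau\in(0,\infty]$. If $\tau<\infty$, then \eqref{pair} satisfies the LDP with speed $b_n^2$ and good rate function $I_\tau(x_1)+x_2^2/(4\beta)$, where
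\[
I_\tau(x)=\begin{cases}
x^2/(\beta\gamma),&x\le\beta\gamma/(2\tau),\\
x/\tau-\beta\gamma/(4\tau^2),&x>\beta\gamma/(2\tau).
\end{cases}
\]
If $\tau=\infty$, the same holds with first coordinate $nb_n^{-2}(\hat\theta_n-\theta_n^*)$, where $I_\infty(x)=x$ for $x\ge0$ and $I_\infty(x)=\infty$ for $x<0$.
\end{thm}

Now consider the Durbin--Watson statistic and its centering,
\[
\hat d_n=\frac{\sum_{k=1}^n(\hat\varepsilon_{k,n}-\hat\varepsilon_{k-1,n})^2}{\sum_{k=1}^n\hat\varepsilon_{k,n}^2},\qquad d_n^*=2(1-\rho_n^*).
\]

\begin{cor}\label{DW}
Assume {\rm(H)} and {\rm(T)}. In (Case I), $b_n^{-1}\sqrt{n\kappa_n}\,(\hat d_n-d_n^*)$ satisfies $\MDP(8\beta)$. In (Case II), $b_n^{-1}\sqrt{n/\kappa_n}\,(\hat d_n-d_n^*)$ satisfies $\MDP(32\gamma/\beta^3)$.
\end{cor}

For the usual families of noise the conditions become growth restrictions.

\begin{cor}\label{ranges}
If $V$ is Gaussian integrable, then {\rm(H)} implies {\rm(T)}, and $b_n^2\kappa_n^3=o(n)$ implies {\rm(H)}, {\rm(T)} and {\rm(B)}. Moreover, let $\phi(x)=-\log P(|V|>x)$ and assume {\rm(H)}. The principles of Theorems \ref{thI} and \ref{thII} hold exactly under the following further conditions, where $\asymp$ refers to $x\to\infty$.
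\begin{center}\small
\begin{tabular}{lll}
\toprule
noise&(Case I)&(Case II)\\
\midrule
bounded&$\min\{b_n^2\kappa_n^3,\ \kappa_n^5/b_n^2\}=o(n)$&none\\[2pt]
Gaussian&$b_n^2\kappa_n^3=o(n)$&none\\[2pt]
$\phi\asymp x^\alpha$, $0<\alpha\le1$&$b_n^2\kappa_n^3=o(n)$, $b_n^{8-2\alpha}=o((n/\kappa_n)^\alpha)$&$b_n^{8-2\alpha}=o((n\kappa_n)^\alpha)$\\[2pt]
$\phi\asymp\log x$&$b_n^2\kappa_n^3=o(n)$, $b_n^2=o(\log n)$&$b_n^2=o(\log n)$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\subsection{Discussions}

\begin{enumerate}
\item By the first sentence of Corollary \ref{ranges}, our results contain Theorems 2.1 and 2.2 and Corollary 2.1 of \cite{JYY}. For $\kappa_n=n^\delta$, the conditions \eqref{old} force $\delta<1/5$ in (Case I) and $\delta<1/11$ in (Case II). The bounds are now $1/3$ and $1$. For $\tilde\theta_n$, $\hat\rho_n$ and $\hat d_n$, every $\delta<1$ is allowed in (Case I) too. The bound $1/3$ cannot be raised for any noise satisfying \eqref{mom}, since (H) and (B) imply $\kappa_n^3=o(n)$.

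\item The admissible speeds in Theorem \ref{thI} need not form an interval. Take bounded noise, $\kappa_n=n^{3/10}$ and $b_n^2=n^a$ with $0<a<13/10$. The principle holds exactly for
\[
a\in(0,1/10)\cup(1/2,7/10).
\]
In the second interval a bounded noise can no longer make $X_{n,n}$ large enough to matter.

\item The proofs that (H) and (T) are necessary use only $EV^2<\infty$. If $\liminf b_n^2/\log n>0$, these two conditions give $P(|V|>\sqrt n)=O(n^{-L})$ for all $L$, and hence \eqref{mom}. For such speeds, Theorems \ref{thI} and \ref{thII} therefore hold under finite variance alone. We do not settle the case where \eqref{mom} fails and $\liminf b_n^2/\log n=0$.
\end{enumerate}

\section{Moderate deviations for $\hat\theta_n$, $\hat\rho_n$ and $\hat d_n$}

The estimators and the conditions are invariant under scaling of $V$, so we take $\sigma=1$. We drop the row index $n$ when possible, and all estimates are for large $n$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the free parameters $K,L,h,x,\delta$ below. Put
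\[
p=\theta\rho,\qquad\eta=b\sqrt{\kappa/n},\qquad\mu=\kappa\wedge b^2,\qquad\text{so that}\quad t=n\eta=\kappa b^2/\eta .
\]
Then (H) says $\eta\to0$, the first half of (B) says $\kappa\mu/z^2\to0$, and $\tau_n=\kappa\eta=\kappa b^2/z^2$.

Events $F_n$ are \emph{negligible} if $b^{-2}\log P(F_n)\to-\infty$. We write $\xi_n\se a$ if $\{|\xi_n-a|>\delta\}$ is negligible for each $\delta>0$. We use the G\"artner--Ellis theorem, the contraction principle, and two consequences of \cite[Theorems 4.2.13 and 4.2.16]{DZ}:
\begin{itemize}
\item[(E1)] Let $\xi_n$ satisfy an LDP with good rate function, and let $U_n\se U$ and $r_n\se0$. Then $U_n\xi_n+r_n-U\xi_n\se0$, and $U_n\xi_n+r_n$ satisfies the same LDP as $U\xi_n$.
\item[(E2)] Let $\xi_n^K$ satisfy the LDP with the same good rate function for all large $K$. If $\lim_K\limsup_nb^{-2}\log P(|\xi_n-\xi_n^K|>\delta)=-\infty$ for each $\delta>0$, then $\xi_n$ satisfies this LDP.
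\end{itemize}

\subsection{Decomposition of estimators}

With $X_{-1}=0$, the model reads $X_k=(\theta+\rho)X_{k-1}-pX_{k-2}+V_k$. Let $\Delta=\hat\theta-\theta^*$ and, with sums over $1\le k\le n$,
\[
S=\sum X_{k-1}^2,\quad J=\sum\hat\varepsilon_{k-1}^2,\quad M=\sum X_{k-1}V_k,\quad N=\sum X_{k-2}V_k .
\]
The first identity below is the one used in \cite{BP,JYY}. The second takes the place of their decomposition of $\hat\rho$.

\begin{lem}\label{ident}
With $R=p(1-\hat\theta^2)X_{n-1}^2+(1+p)\Delta X_nX_{n-1}$,
\begin{align}
(1+p)S\Delta&=M+pX_nX_{n-1},\label{id1}\\
J(\hat\rho-p\hat\theta)&=\hat\theta\,(\hat\theta M-N-R),\label{id2}\\
2J(1-\hat\rho)&=\textstyle\sum(\hat\varepsilon_k-\hat\varepsilon_{k-1})^2-\hat\varepsilon_n^2 .\label{id3}
\end{align}
\end{lem}

\begin{proof}
Let $f_k=X_{k-2}-\hat\theta X_{k-1}$. Then
\begin{equation}\label{lattice}
V_k=\hat\varepsilon_k+pf_k+(1+p)\Delta X_{k-1}.
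\end{equation}
The normal equation $\sum\hat\varepsilon_kX_{k-1}=0$ gives $\sum f_kX_{k-1}=-X_nX_{n-1}$ and $J\hat\rho=-\hat\theta\sum\hat\varepsilon_kf_k$. By telescoping, $\sum f_k^2=J-(1-\hat\theta^2)X_{n-1}^2$. Multiplying \eqref{lattice} by $X_{k-1}$, or by $-\hat\theta f_k$, and summing gives \eqref{id1} and \eqref{id2}. Expanding the square gives \eqref{id3}.
\end{proof}

We next choose a state vector $\Phi_k=(\Phi_k^{(1)},\Phi_k^{(2)})^\top$ whose coordinates have the same order of magnitude. In (Case I) let
\[
\Phi_k=\binom{X_k/\kappa}{X_k-X_{k-1}},\qquad
A=\begin{pmatrix}1-\gamma/\kappa^2&p/\kappa\\-\gamma/\kappa&p\end{pmatrix},\qquad v=\binom{1/\kappa}1,
\]
with $e=(\kappa,0)^\top$ and $e'=(\kappa,-1)^\top$. In (Case II) let
\[
\Phi_k=\binom{X_k-\rho X_{k-1}}{X_k-\theta X_{k-1}},\qquad A=\diag(\theta,\rho),\qquad v=\binom11,
\]
with $e=(\theta,-\rho)^\top/(\theta-\rho)$ and $e'=(1,-1)^\top/(\theta-\rho)$. In both cases $\Phi_0=0$ and
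\[
\Phi_k=A\Phi_{k-1}+vV_k,\qquad X_k=e^\top\Phi_k,\qquad X_{k-1}=e'^\top\Phi_k .
\]
Thus $\hat\varepsilon_k=\hat e^\top\Phi_k$, where $\hat e=e-\hat\theta e'$. We have
\begin{equation}\label{Rbound}
|R|\le C|\Phi_n|^2\quad\text{if }|\Delta|\le1/\kappa\text{ in (Case I), or }|\Delta|\le1\text{ in (Case II)}.
\end{equation}
This is clear in (Case II). In (Case I), write
\[
R=p(1-\theta^{*2})X_{n-1}^2+\Delta X_{n-1}\big[(1+p)\Phi_n^{(2)}+\big(1+p-p(\hat\theta+\theta^*)\big)X_{n-1}\big].
\]
The bound follows from $1-\theta^*=\gamma/((1+p)\kappa^2)$, $1+p-p(\hat\theta+\theta^*)=O(1/\kappa)$ and $|X_{n-1}|\le C\kappa|\Phi_n|$.

\subsection{Martingales and predictable quadratic variations}

Set
\[
Z_j=\sum_{k=1}^j\Phi_{k-1}V_k,\qquad G_j=\sum_{k=1}^j\Phi_{k-1}\Phi_{k-1}^\top,\qquad\cE_j=\sum_{k=1}^jV_k^2 .
\]
The martingale $Z$ has predictable quadratic variation $G$, and
\[
M=e^\top Z_n,\qquad N=e'^\top Z_n,\qquad S=e^\top G_ne,\qquad J=\hat e^\top G_n\hat e .
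\]
Let $\Sigma=\diag\big(\frac1{2\beta\gamma},\frac1{2\beta}\big)$ in (Case I), and $\Sigma=\diag\big(\frac1{2|\gamma_1|},\frac1{2|\gamma_2|}\big)$ in (Case II). The next lemma is deterministic. Part (b) is the usual reduction through a Lyapunov equation, as in \cite{P}.

\begin{lem}\label{det}
{\rm(a)} For $j\ge0$, $\|A^j\|\le Ce^{-cj/\kappa}$ and $\|A^{-j}\|\le e^{Cj/\kappa}$. Moreover, $\Sigma_n:=\kappa^{-1}\sum_{j\ge0}A^jv(A^jv)^\top\to\Sigma$.

\noindent{\rm(b)} $\|G_n/\kappa-\cE_n\Sigma_n\|\le C(|Z_n|+|\Phi_n|^2)$.

\noindent{\rm(c)} For $i<j$, $\ |Z_j-Z_i|\le C\big(1+\frac{j-i}\kappa\big)\max_{i\le k\le j}|\Phi_k|^2+C(\cE_j-\cE_i)$.
\end{lem}

\begin{proof}
Part (a) is immediate in (Case II). In (Case I), $A=\mathrm{Id}+\Omega/\kappa+O(\kappa^{-2})$, where $\Omega=\left(\begin{smallmatrix}0&1\\-\gamma&-\beta\end{smallmatrix}\right)$ has eigenvalues $\gamma_1,\gamma_2$. Hence $\|A^{\pm1}\|\le1+C/\kappa$ and $A^{\lfloor s\kappa\rfloor}\to e^{s\Omega}$. Choosing $s$ with $\|e^{s\Omega}\|<1/2$ gives the decay of $\|A^j\|$. By dominated convergence,
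\[
\Sigma_n\to\int_0^\infty e^{s\Omega}\,\diag(0,1)\,e^{s\Omega^\top}ds .
\]
This integral equals $\Sigma$, because $\Omega\Sigma+\Sigma\Omega^\top=-\diag(0,1)$.

Expanding $\Phi_k\Phi_k^\top$ and summing over $k\le j$ gives
\begin{equation}\label{lyap}
G_j-AG_jA^\top=\cE_jvv^\top+AZ_jv^\top+v(AZ_j)^\top-\Phi_j\Phi_j^\top .
\end{equation}
For (b), take $j=n$, multiply by $A^l$ on the left and by its transpose on the right, and sum over $l\ge0$.

For (c), subtract \eqref{lyap} at time $i$ from \eqref{lyap} at time $j$. In (Case I), use $\|A-\mathrm{Id}\|\le C/\kappa$ and the fact that $wv^\top+vw^\top$ has Frobenius norm at least $|w|$. In (Case II), use the diagonal entries and $1-\theta^2,\,1-\rho^2=O(1/\kappa)$.
\end{proof}

The probabilistic input is contained in two lemmas, proved in Section 4.

\begin{lem}\label{key}
Assume {\rm(H)} and {\rm(T)}. In both cases:

\noindent{\rm(a)} $\Phi_n/\sqrt t\se0$, and $(Z_n-Z_{n-\ell})/t\se0$ for integers $0\le\ell=O(\kappa)$;

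\noindent{\rm(b)} $Z_n/t$ satisfies $\MDP(\Sigma)$;

\noindent{\rm(c)} $G_n/(n\kappa)\se\Sigma$.
\end{lem}

\begin{lem}\label{bdry}
{\rm(a)} Condition {\rm(B)} implies $\Phi_n/z\se0$.

\noindent{\rm(b)} Let $\tilde V_j$ be independent copies of $V_1-V_2$. Let $\tilde W=\sum_{j=1}^{\lceil\kappa\rceil}a_j\tilde V_j$, with deterministic $a_j=a_{j,n}\in[c,C]$. If $\tilde W/z\se0$, then {\rm(B)} holds.
\end{lem}

\subsection{Moderate deviations for $(\hat\theta_n,\hat\rho_n)$}

\begin{proof}[Proof of sufficiency in Theorem \ref{thI}]
Assume (H) and (T), and let $Y=\Phi_n^{(1)}$. By \eqref{id1} and Lemma \ref{key}, outside the negligible event $\{S=0\}$,
\begin{equation}\label{repT}
\frac{\kappa^2}\eta\Delta=\omega_n\Big(\frac{Z_n^{(1)}}t+p\frac{Y^2}{z^2}+r_n\Big),
\end{equation}
where
\[
\omega_n=\frac{n\kappa^3}{(1+p)S}\se\beta\gamma,\qquad r_n=-\frac{pY\Phi_n^{(2)}}t\se0 .
\]
Dividing by $\kappa$ and using $\kappa z^2=t$, we get $\kappa\Delta/\eta\se0$. Therefore $\hat e=(\kappa(1-\hat\theta),\hat\theta)^\top\se(0,1)^\top$ and $J/(n\kappa)\se1/(2\beta)$. Also $R/t\se0$ by \eqref{Rbound}. Since
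\begin{equation}\label{MN}
\hat\theta M-N=Z_n^{(2)}-\kappa(1-\hat\theta)Z_n^{(1)}
\end{equation}
and $\hat\rho-\rho^*=\hat\rho-p\hat\theta+p\Delta$, identity \eqref{id2} and (E1) give
\begin{equation}\label{repR}
\frac\kappa\eta(\hat\rho-\rho^*)-2\beta\frac{Z_n^{(2)}}t\se0 .
\end{equation}
The pair \eqref{pair} equals $(\kappa^2\Delta/\eta,\ \kappa(\hat\rho-\rho^*)/\eta)$. Under (B) we have $Y/z\se0$ by Lemma \ref{bdry}(a). The pair then satisfies the same LDP as $\diag(\beta\gamma,2\beta)Z_n/t$, which is $\MDP(\Gamma)$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thII}]
Here $\kappa(1+p)\to\beta$ and $\theta^*\to\vartheta:=(\gamma_1-\gamma_2)/\beta$. With $s_0=\beta/(8\gamma)$, direct computation gives
\[
e^\top\Sigma e\to s_0,\qquad e'^\top\Sigma e'\to s_0,\qquad e^\top\Sigma e'\to\vartheta s_0,\qquad s_0(1-\vartheta^2)=\frac1{2\beta}.
\]
By Lemma \ref{key}, $(M,\vartheta M-N)/t$ satisfies $\MDP(\diag(s_0,1/(2\beta)))$, and $S/(n\kappa)\se s_0$. So \eqref{id1} gives
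\[
\frac\Delta\eta-\frac M{\beta s_0t}\se0 .
\]
In particular $\hat\theta\se\vartheta$, $J/(n\kappa)\se1/(2\beta)$ and $R/t\se0$. Then \eqref{id2} gives
\[
\frac\kappa\eta(\hat\rho-p\hat\theta)-2\beta\vartheta\,\frac{\vartheta M-N}t\se0 .
\]
This proves the joint principle, with variances $1/(\beta^2s_0)=8\gamma/\beta^3$ and $2\beta\vartheta^2$. Since $p\to-1$, it also shows that $(\hat\rho-\rho^*+\Delta)/\eta\se0$, which gives the principle for $\hat\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thIII}]
(a) By \eqref{id1} and $p-(\theta+\rho)/2=O(1/\kappa)$,
\begin{align*}
(1+p)(S+X_n^2/2)(\tilde\theta-\theta^*)&=M+pX_nX_{n-1}-(\theta+\rho)X_n^2/2\\
&=\kappa\big(Z_n^{(1)}+O(|\Phi_n|^2)\big).
\end{align*}
Also $X_n^2/(n\kappa^3)\se0$. Hence $\kappa^2(\tilde\theta-\theta^*)/\eta-\beta\gamma Z_n^{(1)}/t\se0$. Combine this with \eqref{repR}, whose proof did not use (B).

(b) We have
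\begin{equation}\label{Yrep}
Y=\sum_{j=0}^{n-1}a_jV_{n-j},\qquad a_j=(A^jv)^{(1)}=\frac1\kappa\sum_{i=0}^j\theta^i\rho^{j-i}.
\end{equation}
Let $\ell=K\lceil\kappa\rceil$, let $Y_K$ be the part of this sum with $j<\ell$, and put $\varsigma^2=2\beta\gamma\kappa^{-1}\sum_{j<\ell}a_j^2$. By Lemma \ref{det}(a), $\limsup_n|\varsigma^2-1|\le Ce^{-cK}$.

We have $\log Ee^{sV}\sim s^2/2$ as $s\to0$, with equality for all $s$ if $V$ is Gaussian. Under either hypothesis, the G\"artner--Ellis theorem therefore shows that $Y_K/(\varsigma b\sqrt\kappa)$ satisfies $\MDP(1/(2\beta\gamma))$ for large $K$. This variable is independent of $Z_{n-\ell}$. Gaussian integrability gives $Ee^{sV}\le e^{Cs^2}$ for all $s$, so
\[
P(|Y-Y_K|>\delta b\sqrt\kappa)\le2\exp\{-c\delta^2e^{cK}b^2\}.
\]
By Lemma \ref{key}(a),(b) and (E2), $(Z_n/t,\,Y/(b\sqrt\kappa))$ satisfies the LDP with rate function $\beta\gamma w_1^2+\beta w_2^2+\beta\gamma y^2$.

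Since $Y^2/z^2=\tau_n(Y/(b\sqrt\kappa))^2$, we can apply the contraction principle to \eqref{repT} and \eqref{repR}. For $\tau<\infty$ the first coordinate has rate function
\[
\inf_{s\ge0}\Big\{\frac{(x-\tau s)^2}{\beta\gamma}+s\Big\}=I_\tau(x),
\]
where $s=\beta\gamma y^2$. For $\tau=\infty$, divide \eqref{repT} by $\tau_n$ and note that $\kappa^2/(\eta\tau_n)=n/b^2$.
\end{proof}

\subsection{Necessity of the conditions}

Let $\cT_n$ be the pair \eqref{pair} in (Case I), and $\cT_n=\Delta/\eta$ in (Case II). Assume that $\cT_n$ satisfies the stated principle. Since the rate function is quadratic, there are no constants $c',C'>0$ such that, for all large integers $h$,
\begin{equation}\label{linear}
P(|\cT_n|>c'h)\ge e^{-C'hb^2}\quad\text{for infinitely many }n .
\end{equation}
Comparing a linear cost with a quadratic rate is familiar from the i.i.d.\ case; cf.\ \cite{L,EL}. Here we use a confined noise path for (H), and clusters of large values for (T).

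\begin{proof}[Necessity of {\rm(H)} in Theorem \ref{thI}]
Suppose that $\eta\ge\eta_0>0$ along a subsequence, to which we restrict. Let $W_k=V_1+\dots+V_k$ and $\ell=\kappa/(h\eta)$. Then $\ell=O(\kappa)=o(n)$, and $\ell\to\infty$ because $b=o(\sqrt{n\kappa})$. For such $\ell$ and any centered noise of unit variance, Mogul'skii's theorem \cite{Mog} states that
\[
\log P\Big(\max_{k\le n}|W_k|\le\sqrt\ell\Big)\sim-\frac{\pi^2n}{8\ell}.
\]
Chernoff's bound gives $P(\cE_n<n/2)\le e^{-cn}$. So the event
\[
F=\Big\{\max_{k\le n}|W_k|\le\sqrt\ell,\ \cE_n\ge n/2\Big\}
\]
has probability at least $e^{-2n/\ell}\ge e^{-2hb^2/\eta_0}$. Summation by parts gives $\Phi_k=vW_k+\sum_{j<k}(A-\mathrm{Id})A^{k-j-1}vW_j$. Hence $\max_k|\Phi_k|\le C\sqrt\ell$ on $F$.

Fix $x$, and suppose that $F$ occurs and $|\cT_n|\le x$. Then $\kappa|1-\hat\theta|\le C/\kappa+x\eta/\kappa\to0$. Thus $|\hat e|\le2$, $J\le Cn\ell$ and $\hat\varepsilon_n^2\le C\ell$. As $\hat e^\top v=1$,
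\[
\hat\varepsilon_k-\hat\varepsilon_{k-1}=V_k+\hat e^\top(A-\mathrm{Id})\Phi_{k-1}=V_k+o(1)
\]
uniformly in $k$. So \eqref{id3} yields $1-\hat\rho\ge c_1/\ell=c_1h\eta/\kappa$, with $c_1$ independent of $h$ and $x$. On the other hand,
\[
1-\hat\rho\le1-\rho^*+x\eta/\kappa\le(C/\eta_0+x)\eta/\kappa .
\]
For $x=c_1h/2$ and large $h$ these bounds are incompatible. Thus $F\subset\{|\cT_n|>c_1h/2\}$ and \eqref{linear} holds, a contradiction.
\end{proof}

\begin{proof}[Necessity of {\rm(T)} in Theorems \ref{thI} and \ref{thII}]
We may now assume (H).

\emph{Step 1: a consequence of $|\cT_n|\le x$.} Let $U=Z_n^{(2)}$ in (Case I) and $U=M$ in (Case II). Fix $x$. On $\{|\cT_n|\le x\}$ we have
\[
|U|\le Cx\eta\|G_n\|/\kappa+o(1)|Z_n|+C|\Phi_n|^2 .
\]
In (Case II) this follows from \eqref{id1}. In (Case I) it follows from \eqref{id2}, \eqref{Rbound} and \eqref{MN}, because $|\hat\rho-p\hat\theta|\le2x\eta/\kappa$, $\kappa(1-\hat\theta)=o(1)$ and $J\le C\|G_n\|$. By Lemma \ref{det}(b), there is $C_0$, independent of $x$, such that
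\begin{equation}\label{constraint}
|U|\le C_0x\eta\,\cE_n+o(1)|Z_n|+C|\Phi_n|^2\qquad\text{on }\{|\cT_n|\le x\},
\end{equation}
with a deterministic $o(1)$.

Write $U=\sum_{j<k\le n}g_{k-j}V_jV_k$. In (Case I), $g_i=(A^{i-1}v)^{(2)}=1+O(i/\kappa)$. In (Case II), $g_i=(\theta^i-\rho^i)/(\theta-\rho)=1_{\{i\text{ odd}\}}+O(i/\kappa)$. Fix $c_0\in(0,1)$ such that, for $i\le c_0\kappa$, we have $g_i\ge1/2$ if $i$ is odd and $g_i\ge-1/64$ if $i$ is even.

\emph{Step 2: a level that is too likely.} Suppose that (T) fails. By integration of tails, there are $L_0>0$ and, along a subsequence, numbers $u=u_n\ge1$ such that $P(\psi(V)>u)>e^{-L_0u}$. This event is $\{|V|>y_0\}$, where $\psi(y_0)=u$ and $y_0\ge\eta^{-1/2}\ge1$.

Let $i_0=\lceil L_0u\rceil+1$. Chebyshev's inequality gives $P(|V|>2^{i_0}y_0)\le e^{-L_0u}/4$. So one of the sets $\pm(2^iy_0,2^{i+1}y_0]$, $0\le i<i_0$, has probability at least $e^{-L_0u}/(4i_0)$. The estimators are invariant under $V\mapsto-V$. Along a further subsequence we may therefore assume that, for some $y=y_n$,
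\begin{equation}\label{level}
\psi(y)\ge1,\qquad P(y<V\le2y)\ge e^{-C\psi(y)} .
\end{equation}

\emph{Step 3: clusters.} For an integer $h\ge1$, let
\[
m=\min\big\{\lfloor c_0\kappa\rfloor,\lceil\sqrt t/y\rceil+1\big\}\ge2,\qquad d=\Big\lceil\frac{ht}{m^2y^2}\Big\rceil,\qquad\cG=dm^2y^2\ge ht .
\]
We claim that
\begin{equation}\label{cost}
dm\,\psi(y)\le Chb^2 .
\end{equation}
If $y\ge\sqrt t$, then $m=2$, $d\le h$ and $\psi(y)\le b^2$. If $y<\sqrt t$, then $my\le3\sqrt t$, so $d\le10ht/(my)^2$. In that case also
\[
\psi(y)=\frac{b^2y^2}t\min\Big(\frac{\sqrt t}y,\kappa\Big)\le\frac{Cb^2y^2m}t .
\]
This proves \eqref{cost}.

For an integer $K\ge2$, let $\Pi$ be the union of the $d$ clusters $iK\lceil\kappa\rceil+\{1,\dots,m\}$, $0\le i<d$. By \eqref{level}, \eqref{cost} and (H), $\Pi\subset[1,n/2]$. The event
\[
F=\{y<V_j\le2y\text{ for all }j\in\Pi\}
\]
has probability at least $e^{-Chb^2}$. Condition on $(V_j)_{j\in\Pi}$, with values as in $F$. All estimates below are uniform in these values.

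A cluster contains at least $m^2/8$ pairs at odd distance and at most $m^2/2$ pairs in all. Its pairs thus contribute at least $m^2y^2(\frac1{16}-\frac1{32})$ to $U$. Pairs from different clusters contribute at most $Ce^{-cK}\cG$ in absolute value. Fix $K$ so that this is at most $\cG/64$. Then the pairs inside $\Pi$ contribute at least $\cG/64$ to $U$, and at most $C\cG$ in norm to $Z_n$.

The pairs with no index in $\Pi$ contribute to $Z_n$ a term with second moment at most $Cn\kappa=o(t^2)$. The remaining pairs contribute
\[
\sum_{k\notin\Pi}w_kV_k,\qquad w_k=\sum_{j\in\Pi}A^{|k-j|-1}vV_j .
\]
Here $\max_k|w_k|\le Cmy$ and $\sum_k|w_k|\le C\kappa dmy$. So this term has second moment at most $C\kappa\cG=o(\cG^2)$.

Similarly, $\Phi_n$ has conditional second moment at most $C\kappa+Cm^2y^2e^{-cn/\kappa}=o(\cG)$. By the law of large numbers, $\cE_n\le2n+4dmy^2$ with conditional probability tending to one. Consequently, with conditional probability tending to one,
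\[
U\ge\cG/100,\qquad|Z_n|\le C\cG,\qquad|\Phi_n|^2=o(\cG),\qquad\eta\,\cE_n\le2\cG/h+o(\cG).
\]
This violates the inequality in \eqref{constraint} for $x=h/(400C_0)$. Hence $P(|\cT_n|>x)\ge P(F)/2$ and \eqref{linear} holds, a contradiction.
\end{proof}

\begin{proof}[Necessity of {\rm(B)} in Theorem \ref{thI}]
Conditions (H) and (T) are now known, so \eqref{repT} is available. Let $\ell=2\lceil\kappa\rceil$. In \eqref{Yrep}, $a_j\in[c,C]$ for $\ell/2\le j<\ell$. Let $Y'$ be the corresponding part of $Y$, and let $\tilde W$ be the difference of two independent copies of $Y'$. For every real $w$,
\[
P(|Y'+w|>\delta z)\ge\tfrac12P(|\tilde W|>2\delta z).
\]
Since $Y'$ is independent of $(Z_{n-\ell},Y-Y')$, we get for $x>0$
\[
\tfrac12P(|\tilde W|>2\delta z)\,P(Z_{n-\ell}^{(1)}>xt)\le P(Z_{n-\ell}^{(1)}>xt,\ |Y|>\delta z).
\]
By \eqref{repT} and Lemma \ref{key}(a), the last event implies $\kappa^2\Delta/\eta\ge\beta\gamma(x+\delta^2/2)$ outside a negligible event. Lemma \ref{key}(a),(b) and the assumed principle give
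\[
\limsup_nb^{-2}\log P(|\tilde W|>2\delta z)\le\beta\gamma x^2-\beta\gamma(x+\delta^2/2)^2 .
\]
Letting $x\to\infty$ shows that $\tilde W/z\se0$. Now apply Lemma \ref{bdry}(b).
\end{proof}

\subsection{Moderate deviations for $\hat d_n$, and explicit ranges}

\begin{proof}[Proof of Corollary \ref{DW}]
By \eqref{id3},
\[
\hat d-d^*=-2(\hat\rho-\rho^*)+(2\hat\rho-1)f,\qquad f=\frac{\hat\varepsilon_n^2}{J+\hat\varepsilon_n^2},
\]
whenever $J>0$. In both cases $\kappa f/\eta\le(n\kappa/J)|\hat e|^2|\Phi_n|^2/t\se0$. Theorems \ref{thII} and \ref{thIII}(a), together with (E1), finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ranges}]
Let $V$ be Gaussian integrable. Since $\psi(x)\le\eta x^2$, (H) implies (T). We have $\log Ee^{s|V|}\le C(s+s^2)$ for $s\ge0$. So the displayed quantity in (B) is at most
\[
C(L\mu/z+L^2\mu b^2/z^2)\le C(L\sqrt{\tau_n}+L^2\tau_n).
\]
This proves the first sentence. For bounded $V$ the same quantity is at most $CL\mu/z$, so the first half of (B) implies the second.

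Let $V$ be Gaussian and assume (B). Along indices with $\kappa>b^2$, its first half gives $\tau_n\to0$. Along indices with $\kappa\le b^2$, it gives $z/\kappa\to\infty$. There the second half and Markov's inequality give $\kappa b^{-2}\phi(z/\kappa)\to\infty$, which again means $\tau_n\to0$.

For the last two rows, Markov's inequality shows that (T) implies $\phi(\sqrt t)/b^2\to\infty$, and that (B) implies $\phi(z)/b^2\to\infty$. This yields the stated bounds on $b^{8-2\alpha}$, and the bound $b^2=o(\log n)$. Under the bounds of (Case I), $\kappa\le b^2$ forces $\tau_n\le b^4/z^2\to0$. The first half of (B) is then equivalent to $\tau_n\to0$.

For the converse it suffices to show that $E\exp\{Lb^2\min(1,|V|/y)\}\to1$, with $y=z\le\sqrt t$ in (Case I) and $y=\sqrt t$ in (Case II). If $\phi\asymp x^\alpha$, use $\min(1,|V|/y)\le|V|^\alpha/y^\alpha$ and $b^2=o(y^\alpha)$. If $\phi\asymp\log x$, then $y\ge n^{1/6}$, and the expectation is at most $e^{Lb^2/\sqrt y}+e^{Lb^2}/y\to1$.
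\end{proof}

\section{Technical appendix}

\subsection{Estimates for one block}

Let $r=1-2/q$ and $C_q=(E|V|^q)^{2/q}\ge1$. By H\"older's inequality,
\begin{equation}\label{holder}
E[V^2F^r]\le C_q(EF)^r\qquad\text{for every random variable }F\ge0 .
\end{equation}

\begin{lem}\label{max}
Let $y,\delta>0$, $s\ge1$ and $\Lambda=\log E\exp\{s\min(1,|V|/y)\}$. Put $\Lambda'=\min(\Lambda,\,2C_qs^2y^{-2}e^\Lambda)$. For deterministic $|a_j|\le1$,
\[
P\Big(\max_{k\le\ell}\Big|\sum_{j=1}^ka_jV_j\Big|>\delta y\Big)\le\frac{C_q\ell}{y^2}e^{-r(s-\Lambda)}+2e^{-r\delta s+\ell\Lambda'} .
\]
\end{lem}

\begin{proof}
Let $F=\exp\{s\min(1,|V|/y)\}$. We have $P(|V|>y)\le y^{-2}e^{-rs}E[V^2F^r]$. By \eqref{holder}, the first term thus bounds $P(\max_{j\le\ell}|V_j|>y)$.

Put $V'=V1_{\{|V|\le y\}}$ and $\lambda=rs/y$. Then $e^{\lambda|V'|}\le F^r$ and $|EV'|\le1/y$. For $|a|\le1$ we get $Ee^{\lambda aV'}\le e^\Lambda$, and also
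\[
Ee^{\lambda aV'}\le1+\lambda/y+\tfrac12\lambda^2E[V^2F^r]\le1+2C_qs^2y^{-2}e^\Lambda .
\]
So $\exp\{\pm\lambda\sum_{j\le k}a_jV_j'-k\Lambda'\}$ are supermartingales. The maximal inequality for nonnegative supermartingales gives the second term.
\end{proof}

In the rest of this subsection, assume (H) and (T). Since $\psi(V)\le\eta V^2\to0$, uniform integrability gives $Ee^{L\psi(V)}\to1$ for every $L$. By H\"older's inequality, $V^2e^{L\psi(V)}$ has a bounded moment of some order greater than one.

Call a sequence of random vectors $\xi=\xi_n$ \emph{tame} if
\[
\limsup_nE\exp\{L(\eta|\xi|\wedge b^2)\}<\infty\qquad\text{for every }L>0 .
\]
Tameness is preserved under domination, multiplication by constants and, by the Cauchy--Schwarz inequality, finite sums. By Markov's inequality, a tame sequence satisfies $\kappa\xi/t=\eta\xi/b^2\se0$.

\begin{lem}\label{tame}
Fix $K$ and let $\ell\le K\kappa$. For any bounded deterministic array $a_j=a_{j,n}$, the sequences $\kappa^{-1}\max_{k\le\ell}|\sum_{j\le k}a_jV_j|^2$ and $\cE_\ell/\kappa$ are tame.
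\end{lem}

\begin{proof}
We may assume $|a_j|\le1$. Call the first sequence $\xi$. For $L\ge1$ and $1\le u\le b^2$, apply Lemma \ref{max} with $y^2=\kappa u/\eta$, $s=Lu$ and $\delta=1$. Since $u/y=\sqrt{u\eta/\kappa}\le b^2/\sqrt t$,
\[
s\min(1,|x|/y)\le\min\Big\{Lb^2,\ \frac{Lb^2|x|}{\sqrt t},\ L^2\eta x^2+\frac u\kappa\Big\}\le L^2\psi(x)+\frac u\kappa .
\]
So $\Lambda\le1+u/\kappa$ for large $n$, uniformly in $u$. If $u\ge\kappa$, then $\Lambda'\le\Lambda\le2u/\kappa$. If $u<\kappa$, then $\Lambda'\le2C_qe^2L^2\eta u/\kappa\le2u/\kappa$. Thus
\[
P(\eta\xi>u)\le C_qK\eta\,e^{-r(L-2)u}+2e^{-(rL-2K)u},\qquad1\le u\le b^2 .
\]
As $L$ is arbitrary, integration in $u$ shows that $\xi$ is tame.

Next let $\chi(x)=b^2\min(1,x^2/t)\le\psi(x)$. Then $(\eta\cE_\ell/\kappa)\wedge b^2\le\sum_{j\le\ell}\chi(V_j)$, and
\[
Ee^{L\chi(V)}\le1+\frac{L\eta}\kappa E[V^2e^{L\psi(V)}]=1+o(1/\kappa).
\]
Independence gives the second assertion.
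\end{proof}

The next lemma is a triangular-array form of the classical truncation argument for independent sums; cf.\ \cite{L,EL}.

\begin{lem}\label{iid}
Let $\xi=\xi_n$ be centered and tame, with $E|\xi|^q$ bounded. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, with $m\le n/\kappa$. Outside a negligible event, $\kappa t^{-1}\sum_i\xi_i$ coincides with a vector $\bar W$ such that, for each fixed $\lambda$,
\[
b^{-2}\log Ee^{b^2\lambda^\top\bar W}=\frac{m\kappa}{2n}E(\lambda^\top\xi)^2+o(1).
\]
Both statements are uniform in $m$.
\end{lem}

\begin{proof}
Let $\bar\xi=\xi1_{\{\eta|\xi|\le b^2\}}$ and $\bar W=\kappa t^{-1}\sum_i\bar\xi_i$. Fix $q'\in(2,q\wedge3)$. By H\"older's inequality, $E[(1+|\xi|^{q'})e^{L(\eta|\xi|\wedge b^2)}]$ is bounded for every $L$. Since $m\le b^2/\eta^2$,
\[
mP(\xi\ne\bar\xi)\le\frac{b^2}{\eta^2}\cdot\frac{\eta^2}{b^4}\,e^{-Lb^2}E\big[|\xi|^2e^{L(\eta|\xi|\wedge b^2)}\big]=O(e^{-Lb^2}).
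\]
Moreover, $\eta|E\bar\xi|+\eta^2E|\xi-\bar\xi|^2\le2\eta^{q'}E|\xi|^{q'}$. The inequality $|e^x-1-x-x^2/2|\le|x|^{q'}e^{|x|}$ now gives
\[
\log Ee^{\eta\lambda^\top\bar\xi}=\tfrac12\eta^2E(\lambda^\top\xi)^2+O(\eta^{q'}).
\]
Multiply by $m/b^2$, and use $b^2\kappa/t=\eta$ and $\eta^2/b^2=\kappa/n$.
\end{proof}

\subsection{Proof of Lemma \ref{key}}

We start with an elementary inequality. If $E\xi_l^2\le C$ and $|c_l|\le Ce^{-cl}$ for $l\ge0$, there is $C'$, depending only on $c$ and $C$, such that
\begin{equation}\label{sum}
P\Big(\Big|\sum_lc_l\xi_l\Big|>C'\delta\Big)\le\frac{C'}\delta\,\sup_lP(|\xi_l|>\delta)^{1/2}.
\end{equation}
Indeed, the event on the left forces $|\xi_l|>\delta e^{cl/2}$ for some $l$. For a given $l$, this has probability at most $P(|\xi_l|>\delta)$, and also at most $C\delta^{-2}e^{-cl}$. Take the geometric mean of the two bounds and sum over $l$.

\smallskip
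\noindent\emph{Part (a).} For $k\le n$, each coordinate of $\Phi_k=\sum_{j<k}A^jvV_{k-j}$ has the form
\begin{equation}\label{windows}
\sum_{l\ge0}Ce^{-cl}\zeta_l,
\end{equation}
where $\zeta_l$ is a sum of at most $\lceil\kappa\rceil$ distinct $V_j$'s with weights in $[-1,1]$. Lemma \ref{tame} applies to every array of weights, so $b^{-2}\log\sup_lP(|\zeta_l|>\delta\sqrt t)\to-\infty$. As $\kappa\le t$, \eqref{sum} gives $\Phi_{k_n}/\sqrt t\se0$ for every sequence $k_n\le n$.

Let $i=n-\ell$. For $i\le k\le n$,
\begin{equation}\label{forward}
\Phi_k=A^{k-i}\Big(\Phi_i+\sum_{j=i+1}^kA^{-(j-i)}vV_j\Big).
\end{equation}
The weights are bounded, by Lemma \ref{det}(a). Lemma \ref{tame} then shows that $\max_{i\le k\le n}|\Phi_k|^2/t\se0$ and $(\cE_n-\cE_i)/t\se0$. Lemma \ref{det}(c) completes the proof of (a).

\smallskip
\noindent\emph{Part (b).} Fix an integer $K$, and put $\ell=K\lceil\kappa\rceil$, $m=\lfloor n/\ell\rfloor$ and $V_j^i=V_{(i-1)\ell+j}$. The triples
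\[
Q_i=\sum_{1\le j<k\le\ell}A^{k-j-1}vV_j^iV_k^i,\qquad B_i=\sum_{k=1}^\ell A^{k-1}V_k^i,\qquad F_i=\sum_{j=1}^\ell A^{\ell-j}vV_j^i
\]
are i.i.d.\ in $i$, and
\[
Z_{m\ell}=\sum_{i=1}^mQ_i+D,\qquad D=\sum_{l=1}^{m-1}\sum_{i=l+1}^mB_iA^{(l-1)\ell}F_{i-l}.
\]
By (a), $(Z_n-Z_{m\ell})/t\se0$.

\emph{Step I: pairs within a block.} The sequence $Q_1/\kappa=Z_\ell/\kappa$ is centered. It is tame by Lemma \ref{det}(c), formula \eqref{forward} with $i=0$, and Lemma \ref{tame}. The Burkholder and Minkowski inequalities give $\|\Phi_k\|_q^2\le C\kappa$, and then $\|Z_\ell\|_q^2\le C\ell\kappa$. Further,
\[
\Sigma_{n,K}:=\frac{EQ_1Q_1^\top}{\ell\kappa}=\frac1\ell\sum_{k=0}^{\ell-1}\big(\Sigma_n-A^k\Sigma_n(A^k)^\top\big),
\]
so $\limsup_n\|\Sigma_{n,K}-\Sigma\|\le C/K$. For large $K$, define
\[
W_n^K=\Sigma^{1/2}\Sigma_{n,K}^{-1/2}\,\frac1t\sum_{i=1}^mQ_i .
\]
Since $m\ell/n\to1$, Lemma \ref{iid} and the G\"artner--Ellis theorem show that $W_n^K$ satisfies $\MDP(\Sigma)$. For large $n$,
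\begin{equation}\label{approx1}
\Big|\frac1t\sum_iQ_i-W_n^K\Big|\le\epsilon_K|W_n^K|,\qquad\text{where }\epsilon_K\to0\text{ as }K\to\infty .
\end{equation}

\emph{Step II: pairs from different blocks.} Each coordinate of $D$ is a sum of four terms of the form
\[
\sum_{l\ge1}c_lT_l,\qquad T_l=\sum_{i=l+1}^mB_i'F_{i-l}',\qquad|c_l|\le Ce^{-cl},
\]
where $B_i'$ and $F_i'$ are fixed entries of $B_i$ and $F_i$. The variable $\xi=B_2'F_1'/\kappa$ is centered. By independence, $\|\xi\|_q\le C$ uniformly in $K$. It is tame by Lemma \ref{tame}, since $2|B_2'F_1'|\le B_2'^2+F_1'^2$.

Split $T_l$ according to the parity of $\lfloor i/l\rfloor$. Within each class the pairs $\{i-l,i\}$ are disjoint. So $T_l$ is the sum of two sums, each of at most $m$ independent copies of $\kappa\xi$. In particular $ET_l^2\le Cn\kappa\le Ct^2$. Since $m\kappa/n\le1/K$, Lemma \ref{iid} and Chernoff's bound give
\[
\limsup_nb^{-2}\log\sup_lP(|T_l|>\delta t)\le\inf_{\lambda>0}\Big(-\frac{\lambda\delta}2+\frac{C\lambda^2}K\Big)=-cK\delta^2 .
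\]
By \eqref{sum}, the same bound holds for $P(|D|>\delta t)$ with a smaller $c$. Together with \eqref{approx1}, this verifies the hypothesis of (E2) for $Z_n/t$ and $W_n^K$. Part (b) follows.

\smallskip
\noindent\emph{Part (c).} By (a), (b) and $t/n\to0$, we have $(|Z_n|+|\Phi_n|^2)/n\se0$. In view of Lemma \ref{det}(a),(b), it remains to show that $\cE_n/n\se1$. For every $L$,
\[
nP(V^2>n)\le e^{-Lb^2}E[V^2e^{L\psi(V)}].
\]
We may therefore replace $V^2$ by $\bar U=V^21_{\{V^2\le n\}}$. Note that $b^2\bar U/n\le\psi(V)$. For real $\lambda$, the variables $nb^{-2}(e^{\lambda b^2\bar U/n}-1)$ converge pointwise to $\lambda V^2$. They are dominated by the uniformly integrable sequence $|\lambda|V^2e^{|\lambda|\psi(V)}$. Hence $nb^{-2}\log Ee^{\lambda b^2\bar U/n}\to\lambda$ for every real $\lambda$, and Chernoff's bound gives $\cE_n/n\se1$. \qed

\subsection{Proof of Lemma \ref{bdry}}

\emph{Part (a).} Apply Lemma \ref{max} with $y=z$, $s=Lb^2$ and $\ell=\lceil\kappa\rceil$. By (B), $\Lambda=o(b^2/\mu)=o(b^2)$ and $\ell/z^2\to0$. If $\kappa\le b^2$, then $\ell\Lambda=o(b^2)$. If $\kappa>b^2$, then $\Lambda=o(1)$ and $\ell s^2/z^2\le2L^2b^2\kappa\mu/z^2=o(b^2)$. So $\ell\Lambda'=o(b^2)$ in either case. The variables in \eqref{windows} therefore satisfy
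\[
\limsup_nb^{-2}\log\sup_lP(|\zeta_l|>\delta z)\le-rL\min(1,\delta).
\]
Let $L\to\infty$ and apply \eqref{sum} to $\zeta_l/z$.

\smallskip
\noindent\emph{Part (b).} A sum $U$ of $k$ of the terms $a_j\tilde V_j$ is symmetric, with $EU^2\ge ck$ and $E|U|^q\le Ck^{q/2}$. The Paley--Zygmund inequality gives $P(U>c\sqrt k)\ge c$. Take $\lfloor\mu\rfloor$ disjoint groups of $k=\lfloor\kappa/\lfloor\mu\rfloor\rfloor$ terms. The sum of the remaining terms is nonnegative with probability at least $1/2$. Thus
\[
P(\tilde W>c\sqrt{\kappa\mu})\ge e^{-C\mu}\ge e^{-Cb^2}.
\]
Since $\tilde W/z\se0$, we must have $\kappa\mu/z^2\to0$. This is the first half of (B), and it implies $z/\mu\to\infty$.

For integers $1\le m\le\mu$, symmetry also gives
\[
P(\tilde V_1>\delta z/m)^m\le2P(\tilde W>c\delta z).
\]
Moreover, $P(|\tilde V_1|>x)\ge\frac34P(|V|>x+2)$, because $P(|V|\le2)\ge3/4$. Using $z/\mu\to\infty$ and $b^2/m\ge1$, we conclude that for all $\delta,L'>0$ and large $n$,
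\[
P(|V|>\delta z/m)\le e^{-L'b^2/m},\qquad1\le m\le\mu .
\]
Let $\delta\le1/2$ and $s\in[2\delta/\mu,1]$. The integer $m=\lceil\delta/s\rceil$ satisfies $m\le\mu$ and $\delta/m\le s\le1/m$. So $P(|V|>sz)\le e^{-L'b^2s}$. For $L'>L$, integration of this bound gives
\[
E\exp\{Lb^2\min(1,|V|/z)\}\le e^{2L\delta b^2/\mu}+\frac L{L'-L}.
\]
The displayed quantity in (B) is therefore at most $2L\delta+L/(L'-L)$ for large $n$. Letting $\delta\to0$ and $L'\to\infty$ proves the second half of (B). \qed

\begin{thebibliography}{99}

\bibitem{BP} B. Bercu and F. Pro\"ia, A sharp analysis on the asymptotic behavior of the Durbin--Watson statistic for the first-order autoregressive process, {\it ESAIM Probab. Stat.} {\bf17} (2013), 500--530.

\bibitem{BDP} S. V. Bitseki Penda, H. Djellout and F. Pro\"ia, Moderate deviations for the Durbin--Watson statistic related to the first-order autoregressive process, {\it ESAIM Probab. Stat.} {\bf18} (2014), 308--331.

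\bibitem{Burg} J. P. Burg, {\it Maximum Entropy Spectral Analysis}, Ph.D. thesis, Stanford University, 1975.

\bibitem{DZ} A. Dembo and O. Zeitouni, {\it Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{EL} P. Eichelsbacher and M. L\"owe, Moderate deviations for i.i.d.\ random variables, {\it ESAIM Probab. Stat.} {\bf7} (2003), 209--218.

\bibitem{JYY} H. Jiang, G. Yang and M. Yu, Moderate deviations for the mildly stationary autoregressive model with dependent errors, arXiv:1510.02862.

\bibitem{L} M. Ledoux, Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf28} (1992), 267--280.

\bibitem{MWY} Y. Miao, Y. Wang and G. Yang, Moderate deviations principle for empirical covariance from a unit root, arXiv:1207.4031.

\bibitem{Mog} A. A. Mogul'skii, Small deviations in a space of trajectories, {\it Theory Probab. Appl.} {\bf19} (1974), 726--736.

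\bibitem{NP} S. Nabeya and P. Perron, Local asymptotic distribution related to the AR(1) model with dependent errors, {\it J. Econometrics} {\bf62} (1994), 229--264.

\bibitem{PM} P. C. B. Phillips and T. Magdalinos, Limit theory for moderate deviations from a unit root, {\it J. Econometrics} {\bf136} (2007), 115--130.

\bibitem{P} F. Pro\"ia, Moderate deviations in a class of stable but nearly unstable processes, {\it J. Statist. Plann. Inference} {\bf208} (2020), 66--81; arXiv:1905.02618.

\end{thebibliography}

\end{document}
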